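# Second-order accuracy of the area between curves test for competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild bootstrap test based on the area between two cumulative incidence functions is asymptotically exact, but the size of its level error is unknown. The area is not a smooth functional, so classical Edgeworth expansions do not apply, and strong approximations stop at order $n^{-1/2}$. For right-censored data and normal multipliers, we show that the whole error is a location shift, up to a remainder of order $n^{-1}$ times a power of $\log n$. The shift depends on the onset of the cumulative incidence, which we assume to grow like $t^a$ near zero. For $1\le a\le2$, the level error is at most of order $n^{-1}$, up to logarithms. For $a>2$, an explicit term of order $n^{-1/2-1/a}$ appears, and it makes the test liberal in balanced designs. A closed-form correction removes this term without knowledge of $a$.

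## 1 Introduction

Comparing two cumulative incidence functions (CIFs) is a basic task in the analysis of competing risks. The tests of Gray (1988) and Pepe (1991) can lose most of their power when the curves cross. This has led to omnibus tests of Kolmogorov–Smirnov type (Lin, 1997) and Cramér–von Mises type (Dobler et al., 2017), and to tests based on the area between the curves (ABC).

The area has been studied for survival curves by Liu et al. (2020), for regression curves by Bastian et al. (2023), and for CIFs by Lyu et al. (2020). Mack et al. (2026) corrected the limit theory of the last paper and proved that a wild bootstrap ABC test is asymptotically exact.

In the simulations of Mack et al., the test rejects too often in small samples. They therefore inflate the multipliers by a factor $1+r_n$, with $r_n$ of order $1/n$. Such a correction presupposes a level error of that order, and it is not clear that one should expect this.

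For smooth two-sided statistics, symmetry cancels the term of order $n^{-1/2}$ (Hall, 1992). The same holds for the Cramér–von Mises statistic (Götze, 1979; Bentkus et al., 1993). The Kolmogorov–Smirnov statistic is also symmetric, yet it converges only at rate $n^{-1/2}$. General expansions in Banach spaces require a functional with several derivatives (Bentkus et al., 2000), which the $L^1$ norm does not have. Strong approximations (Komlós et al., 1975; Burke et al., 1981) give the rate $n^{-1/2}$ up to logarithms. We are not aware of a better published bound for the ABC statistic, even without censoring.

In this paper, we obtain an expansion with remainder $n^{-1}$, up to logarithms, for both the null distribution and the level of the bootstrap test. It reveals a phase transition. If the common CIF starts like $t^a$ with $a\le2$, the test is as accurate as a smooth two-sided test, up to logarithms. If $a>2$, the first few events dominate the error, and an inflation of order $1/n$ cannot remove their effect. The two null models simulated by Mack et al. fall on opposite sides of this transition.

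The proofs use Lindeberg's method along the time axis, an approach familiar from martingale limit theory (Bolthausen, 1982; see Mykland, 1993, for martingale expansions). Two features of the area make it work. First, the expected area can be differentiated four times along bounded directions, with singularities that integrate to a logarithm. Second, the Aalen–Johansen estimator depends on the observation times only through their order. This gives an exact conditional independence that replaces Cramér's condition. The distinction between a Poisson and a Gaussian range of the integral also appears in the bounds of Bobkov and Ledoux (2019) for mean Wasserstein distances.

Section 2 describes the model. Section 3 treats the Gaussian approximation, and Section 4 the bootstrap test and its correction. Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 Model and Notation

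We observe two independent samples of $n_1$ and $n_2$ i.i.d. individuals. Put $n=n_1+n_2$, and assume that $\kappa_j=n_j/n$ stays bounded away from zero. In group $j$, the cause of interest has hazard $\alpha_{j1}$, the competing cause has hazard $\alpha_{j2}$, and an independent censoring time has hazard $\alpha_{j0}$.

Let $N_{jk}$ count the observations of type $k\in\{0,1,2\}$. Let $Y_j$ be the number at risk, and put $y_j=EY_j/n$. Then $M_{jk}=N_{jk}-\int Y_j\alpha_{jk}$ is a martingale for the filtration $(\mathcal F_t)$ of the data. We write $K_j$ for the overall survival function, $F_{jk}$ for the CIFs, and $S_j=1-F_{j2}$. Hats denote Kaplan–Meier and Aalen–Johansen estimators.

On a fixed interval $[0,\tau]$, we assume the following throughout.

* **(A1)** All hazards are bounded, and the null hypothesis $F_{11}=F_{21}=:F$ holds.
* **(A2)** For some $a\ge1$ and $0<c\le C$, we have $ct^{a-1}\le\alpha_{j1}(t)\le Ct^{a-1}$ and $\alpha_{j2}(t)\le Ct^{a-1}$ for $j=1,2$.
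* **(A3)** On some closed interval $I_0\subset(0,\tau)$ of positive length, each hazard of group 1 either vanishes identically or is positive and twice continuously differentiable.

The competing hazards and the censoring may differ between the groups, so the data need not be exchangeable. Ordinary survival data and uncensored data are included. The null versions of Models 1 and 2 of Mack et al. (2026) satisfy (A1)–(A3), with $a=1$ and $a=3$, respectively.

The ABC statistic is
$$T_n=\int_0^\tau|V(t)|\,dt,\qquad V=\sqrt n\,(\hat F_{11}-\hat F_{21}).$$
Define the kernels
$$g_{j1}(u,t)=\{S_j(u)-F(t)\}\mathbb 1(u\le t),\qquad g_{j2}(u,t)=\{F(u)-F(t)\}\mathbb 1(u\le t).$$
Let $\mathbb U$ be a centred Gaussian process with covariance
$$\Gamma(s,t)=\sum_{j,k=1}^2\int_0^\tau g_{jk}(u,s)g_{jk}(u,t)\frac{\alpha_{jk}(u)}{y_j(u)}\,du,$$
and put $U=\int_0^\tau|\mathbb U|$. This is the limit found by Mack et al., evaluated at the actual allocation $(\kappa_1,\kappa_2)$.

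Let $\hat g_{jk}$ be $g_{jk}$ with the estimators of group $j$ inserted. The wild bootstrap of Lin (1997) attaches an independent standard normal multiplier $G_u$ to each event time $u$ and forms
$$\hat V(t)=\sqrt n\sum_{j,k=1}^2(-1)^{j+1}\int_0^\tau\hat g_{jk}(u,t)\,G_u\frac{dN_{jk}(u)}{Y_j(u)},\qquad\tilde T_n=\int_0^\tau|\hat V|.$$
Given the data, $\hat V$ is Gaussian with a covariance $\hat\Gamma$. We write $P^*$ and $E^*$ for conditioning on the data, $\sigma^2(t)=\Gamma(t,t)$ and $\hat\sigma^2(t)=\hat\Gamma(t,t)$.

Fix $\alpha\in(0,1)$. Let $q$ be the $(1-\alpha)$-quantile of $U$, and let $q_n^*$ be the exact conditional $(1-\alpha)$-quantile of $\tilde T_n$. The test rejects if $T_n>q_n^*$.

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le C(\log n)^CB$. Constants may depend on the model, on $\alpha$ and on the lower bound for $\kappa_j$.

## 3 Accuracy of the Gaussian Approximation

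Our first result says that the Gaussian approximation is accurate to second order once the means are matched.

**Theorem 1.** *The variable $U$ has a bounded density $p$ with bounded derivative, and $p(q)$ is bounded away from zero. With $m_n=ET_n-EU$,*
$$\sup_x|P(T_n\le x)-P(U+m_n\le x)|=\tilde O(n^{-1}).$$
*Moreover, $m_n=\tilde O(n^{-1})$ if $a\le2$, and $m_n=\tilde O(n^{-1/2-1/a})$ if $a>2$.*

The shift $m_n=\int_0^\tau\{E|V(t)|-E|\mathbb U(t)|\}dt$ involves only one-dimensional marginals. At this accuracy, the non-Gaussian features of the process therefore enter only through its marginal laws.

## 4 Level of the Wild Bootstrap Test

The critical value $q_n^*$ has random fluctuations on the scale $n^{-1/2}$, and it depends on the same data as $T_n$. Nevertheless, the level error is again governed by a difference of means,
$$b_n=ET_n-E\tilde T_n=\int_0^\tau\Big\{E|V(t)|-\sqrt{2/\pi}\,E\hat\sigma(t)\Big\}dt.$$

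**Theorem 2.** *We have*
$$P(T_n>q_n^*)=\alpha+p(q)\,b_n+\tilde O(n^{-1}).$$
*The same expansion holds if $q_n^*$ is replaced by $(1+r_n)q_n^*$ with $r_n=O(1/n)$.*

To evaluate $b_n$, let $B$ be binomial with parameters $k$ and $\kappa$, and put
$$\epsilon_\kappa(k)=E\left[\Big|\frac B\kappa-\frac{k-B}{1-\kappa}\Big|-\sqrt{\frac2\pi}\,\Big\{\frac B{\kappa^2}+\frac{k-B}{(1-\kappa)^2}\Big\}^{1/2}\right].$$
After $k$ early events, this is the gap between the mean distance of the two curves and its bootstrap counterpart, in units of $1/n$.

**Theorem 3.**

*(a) If $a\le2$, then $P(T_n>q_n^*)=\alpha+\tilde O(n^{-1})$.*

*(b) Let $a>2$. Suppose that $F(t)/t^a\to\beta>0$ as $t\downarrow0$ and that $\kappa_1\to\kappa$. Then*
$$P(T_n>q_n^*)=\alpha+p(q)\,c(a,\kappa)\,\beta^{-1/a}\,n^{-1/2-1/a}+o(n^{-1/2-1/a}),$$
*where*
$$c(a,\kappa)=\sum_{k\ge1}\epsilon_\kappa(k)\int_0^\infty e^{-z^a}\frac{z^{ak}}{k!}\,dz.$$
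*The series converges absolutely, and $c(a,\kappa)>0$ for all $\kappa$ in a neighbourhood of $1/2$.*

For $a>2$ and nearly balanced groups, the test is thus liberal for all large $n$, with an error of exact order $n^{-1/2-1/a}$. Every exponent strictly between $1/2$ and $1$ occurs within the Weibull family. By Theorem 2, the factor $1+r_n$ leaves this term unchanged.

The leading term can be removed without estimating $a$ or $\beta$. Define
$$\hat b_n=n^{-1/2}\int_0^\tau\epsilon_{\kappa_1}\big(N_{11}(t)+N_{21}(t)\big)\,dt.$$
This is a finite sum over the event times and needs no further resampling.

**Theorem 4.** *The test that rejects if $T_n>q_n^*+\hat b_n$ has level $\alpha+\tilde O(n^{-1})$ for $a\le2$. For $a>2$, it has level $\alpha+O(n^{-1/2-1/a-\delta})$ for some $\delta=\delta(a)>0$.*

Since $|\hat b_n|\le Cn^{-1/2}$ for every sample, the correction does not affect consistency.

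## 5 Conclusion and Discussion

Despite the lack of smoothness of the area, its error of order $n^{-1/2}$ cancels. Anything left above order $1/n$, up to logarithms, is a location shift produced where events are sparse. It becomes dominant when the incidence starts more slowly than quadratically.

The results have three limitations. First, we do not identify the coefficient of $1/n$, and we have not optimized the logarithms. Second, the constant in Theorem 3(b) can be small; for instance, $c(3,1/2)\approx0.09$. We have run no simulations, and we do not claim that this term explains the excess rejections at the sample sizes of Mack et al. Third, left truncation and non-normal multipliers are not covered. For discrete multipliers, Lemma A.5 would require a different argument.

## Appendix

## A Proofs

Let $\|\cdot\|$ be the supremum norm on $[0,\tau]$, and put
$$\eta=n^{-1/2},\qquad v(s,t)=\{\eta^2+|F(t)-F(s)|\}^{1/2},\qquad w(t)=v(0,t).$$
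Bounds on random quantities are meant to hold *with overwhelming probability* (w.o.p.), that is, with probability $1-O(n^{-m})$ for every $m$. All variables below have second moments polynomial in $n$, so exceptional events can be ignored in expectations.

By (A1) and (A2), we have $\alpha_{j1},\alpha_{j2}\le CF'$, and $c\le g_{j1}(u,t)\le1$ for $u\le t$. Also $|F(t)-F(s)|\ge c(s\vee t)^{a-1}|t-s|$. Direct integration gives
$$\int_0^\tau\frac{dt}{v(s,t)}\lesssim\frac1{w(s)},\qquad\int_s^\tau\frac{w(t)}{v(s,t)}dt\lesssim1,\qquad\int_0^s\frac{dF(u)}{v(u,s)^2}\lesssim1.\tag{1}$$
Bernstein's inequality on a grid shows that w.o.p., simultaneously for all intervals $I$,
$$\tfrac12EN_{jk}(I)-\log^2n\le N_{jk}(I)\le2EN_{jk}(I)+\log^2n,\qquad Y_j(\tau)\ge cn,\qquad\hat K_j(\tau)\ge c.\tag{2}$$

### A.1 Linearization

The six processes $\eta(N_{jk}-EN_{jk})$ are increments of two empirical processes on the real line, obtained by placing the three types on disjoint intervals. By Komlós et al. (1975), they are w.o.p. within $C\eta\log^2n$ of a centred Gaussian process $\mathbb Z$ with the same covariance.

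Call a process *regular* if it equals $R+\eta\mathcal L\mathbb Z+\tilde O(\eta^2)$ uniformly on $[0,\tau]$. Here $R$ is deterministic and Lipschitz, and $\mathcal L$ is a deterministic linear operator, bounded uniformly in $n$. The processes $Y_j/n$ and $M_{jk}/n$ are regular. In particular,
$$\eta M_{jk}=\mathbb W_{jk}+\tilde O(\eta),$$
where the $\mathbb W_{jk}$ are linear in $\mathbb Z$. Comparing covariances shows that they are independent Gaussian martingales with variances $\int y_j\alpha_{jk}$.

Put $h_{jk}(u)=(-1)^{j+1}g_{jk}(u,\cdot)$ and
$$H_j(u)=\frac{n\hat K_j(u-)}{K_j(u)\max\{Y_j(u),ny_j(\tau)/2\}}.$$
Define the function-valued processes
$$V^u=\eta\sum_{j,k=1}^2\int_0^uH_jh_{jk}\,dM_{jk},\qquad\mathbb U^u=\sum_{j,k=1}^2\int_0^u\frac{h_{jk}}{y_j}\,d\mathbb W_{jk}.$$
Duhamel's equation (Andersen et al., 1993, §IV.4) gives $V^\tau=V$ w.o.p. We take $\mathbb U=\mathbb U^\tau$.

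For $i=0,1,2$, let $R_{ji}=\int_0^\cdot nY_j^{-2}(\hat S_j^{\,i}\,dN_{j1}+\hat F_{j1}^{\,i}\,dN_{j2})$. Then, for $s\le t$,
$$\hat\Gamma(s,t)=\sum_j\big[R_{j2}(s)-\{\hat F_{j1}(s)+\hat F_{j1}(t)\}R_{j1}(s)+\hat F_{j1}(s)\hat F_{j1}(t)R_{j0}(s)\big].\tag{3}$$

**Lemma A.1.** *The processes $\hat K_j$, $\hat F_{jk}$, $H_j$ and $R_{ji}$ are regular. Moreover, uniformly in $u,s,t$,*
$$\|V^u-\mathbb U^u\|\lesssim\eta,\qquad\|\mathbb U^u\|\lesssim w(u),\qquad|\hat\Gamma(s,t)-\Gamma(s,t)|\lesssim\eta\,w(s\wedge t).$$

*Proof.* We use Bernstein's inequality for martingales (van de Geer, 1995), after stopping where necessary. A martingale with jumps at most $b$ and predictable variation at most $s^2$ has supremum at most $C(s\log n+b\log^2n)$ w.o.p.

Smooth functions of regular processes are regular. If $\Theta_n$ is predictable and regular with deterministic part $\Theta$, then
$$\frac1n\int\Theta_n\,dN_{jk}=\int\Theta_n\frac{Y_j}n\alpha_{jk}+\frac1n\int\Theta\,dM_{jk}+\frac1n\int(\Theta_n-\Theta)\,dM_{jk}.$$
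The first term is regular, and so is the second, by integration by parts. The third is $\tilde O(\eta^2)$. Apply this successively to $-\log\hat K_j=\int d(N_{j1}+N_{j2})/Y_j+O(1/n)$, to $\hat F_{jk}$ and to $R_{ji}$. In $R_{ji}$ the estimators may be replaced by their left limits, because events of different types do not coincide.

The same argument bounds $V^u-\mathbb U^u$. It is uniform in $t$, because $g_{jk}(r,t)$ is affine in $F(t)$ for $r\le t$. The Gaussian martingales that make up $\mathbb U^u$ have variance at most $CF(u)$, which gives the second bound.

Finally, the martingale part of $R_{ji}(s)$ has predictable variation at most $C\eta^2F(s)$. Its compensator differs from the deterministic part by $\tilde O(\eta F(s))$. Now use (3). Uniformity follows from a union bound over dyadic values of $F$. ∎

### A.2 Derivatives of the expected area

Let $Z$ be standard normal and $\rho(z)=E|z+\eta Z|$. Then $|\rho'|\le1$, $\rho''$ is twice the density of $\eta Z$, and
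$$0\le\rho_0(z):=\rho(z)-|z|\le C\eta^3/(\eta^2+z^2).\tag{4}$$
Let $\chi$ have derivatives of orders $1,\dots,5$ bounded by one. By scaling, the results below extend to derivatives bounded by powers of $\log n$. For an interval $A\subset[0,\tau]$ and a càdlàg function $x$, put
$$\phi(x)=\chi\Big(\int_A\rho(x(s))\,ds\Big).$$
Unless stated otherwise, $A=[0,\tau]$.

By Faà di Bruno's formula, $\nabla^m\phi(x)$ is a signed measure on $A^m$, given by a sum over the partitions of its $m$ arguments. A partition into cells of sizes $(m_1,\dots,m_l)$ contributes
$$\chi^{(l)}\Big(\int_A\rho(x)\Big)\prod_i\rho^{(m_i)}(x(s_i))\,ds_i,$$
with all arguments in cell $i$ equal to $s_i$.

We also use Gaussian interpolation. If centred Gaussian processes $\mathbb G_\theta$ have covariances $C_\theta$ that are uniformly Lipschitz in $\theta$, then for almost every $\theta$,
$$\partial_\theta E\phi(x+\mathbb G_\theta)=\tfrac12E\nabla^2\phi(x+\mathbb G_\theta)[\partial_\theta C_\theta].\tag{5}$$
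This identity and its iterate follow from the finite-dimensional versions by Riemann sums.

Call a centred càdlàg Gaussian process $\mathbb G$ *admissible from $u$* if it vanishes before $u$ and, for $u\le s\le t$,
$$|\operatorname{Cov}(\mathbb G_s,\mathbb G_t)|\lesssim v(u,s)^2\lesssim\eta^2+\operatorname{Var}\mathbb G_s,\qquad v(s,t)^2\lesssim\eta^2+\operatorname{Var}(\mathbb G_t\mid\mathbb G_s).$$

**Lemma A.2.** *Let $\mathbb G$ be admissible from $u$, $X=x+\mathbb G$ and $L=\int_A\rho(X)$. For $s\ge u$, put*
$$v_s=v(u,s),\qquad\gamma_s(x)=\frac{v_s}{v_s^2+x(s)^2},\qquad\zeta_s=|E\chi'(L)|+|x(s)|+v_s.$$
*Then:*

*(a) $E\rho''(X_s)\lesssim\gamma_s$ and $|E\chi'(L)\rho''(X_s)|\lesssim\gamma_s\zeta_s$;*

*(b) $E\rho''(X_s)\rho''(X_t)\lesssim\gamma_s/v(s,t)$ for $t\ge s$;*

*(c) $|E\chi'(L)\rho'''(X_s)|+\int_0^\tau|E\chi''(L)\rho'''(X_s)\rho'(X_t)|\,dt\lesssim\gamma_s/v_s$;*

*(d) $|E\chi'(L)\rho^{(4)}(X_s)|\lesssim\gamma_s\zeta_s/v_s^2$.*

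*Proof.* Take $Z$ independent of $\mathbb G$. The variable $W=X_s+\eta Z$ is normal with mean $x(s)$ and variance $\varsigma_s^2=\eta^2+\operatorname{Var}\mathbb G_s$. This variance equals $v_s^2$ up to logarithmic factors. The density $f$ of $W$ therefore satisfies $|f^{(i)}(0)|\lesssim\gamma_sv_s^{-i}$ for $i\le2$.

Put $e(t)=\operatorname{Cov}(\mathbb G_t,\mathbb G_s)/\varsigma_s^2$. Then $X^0=X-We$ is independent of $W$. For every bounded smooth functional $\Theta$, we have $E\rho''(X_s-z)\Theta(X)=2f(z)E\Theta(X^0+ze)$. Hence
$$E\rho^{(2+i)}(X_s)\Theta(X)=2(-1)^i\,\partial_z^i\{f(z)E\Theta(X^0+ze)\}\big|_{z=0}.\tag{6}$$

We need three estimates. First, $e$ vanishes before $u$, and $|e(t)|\lesssim v_{s\wedge t}^2/v_s^2\le1$ afterwards.

Second, $E\|X-X^0\|\lesssim|x(s)|+v_s$, so $|E\chi'(\int_A\rho(X^0))|\lesssim\zeta_s$.

Third, for $t\ge u$,
$$\varsigma_s^2(\eta^2+\operatorname{Var}X_t^0)=\varsigma_s^2\varsigma_t^2-\operatorname{Cov}(\mathbb G_s,\mathbb G_t)^2\gtrsim v_{s\wedge t}^2\,v(s,t)^2.$$
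The middle expression is symmetric in $s$ and $t$, so the inequality follows by conditioning the later value on the earlier one. Consequently $E\rho''(X_t^0)\lesssim v_s/\{v_{s\wedge t}v(s,t)\}$. By (1),
$$\int_0^\tau E\rho''(X_t^0)\,|e(t)|\,dt\lesssim1/w(s)\le1/v_s.\tag{7}$$

Parts (a) and (b) now follow from (6) with $i=0$. For (c) and (d), use $i=1$ and $i=2$. A derivative that falls on $f$ costs a factor $1/v_s$. A derivative that falls on $\chi^{(l)}$ produces $\int_A\rho'(X^0)e=\tilde O(1)$. A derivative that falls on $\rho'$ produces a term bounded by (7). This proves (c). In (d), the resulting bound is $\gamma_s(\zeta_sv_s^{-2}+v_s^{-1})$, and $\zeta_s\ge v_s$. ∎

### A.3 Smooth functions of the statistic

Call $\chi$ *centred* if $E\chi'(U)=0$. Call a random variable $\xi$ *nearly odd at $t$* if it is $\mathcal F_t$-measurable, $\xi\lesssim\eta$, and
$$E|\xi-\xi_0|\lesssim\eta^2/w(t)$$
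for some linear functional $\xi_0$ of $\mathbb Z$, possibly zero.

**Lemma A.3.**

*(a) If $\chi$ is centred and $\xi$ is nearly odd at $t$, then $E\chi'(T_n)\xi\lesssim\eta^2$.*

*(b) If $\chi$ is centred, then $E\chi(T_n)-E\chi(U)\lesssim\eta^2$.*

*(c) For every interval $A$, $\int_A(E|V|-E|\mathbb U|)\lesssim\eta^2(1+\int_A1/w)$.*

*Proof.* For deterministic $x$, put $\Psi_u(x)=E\phi(x+\mathbb U-\mathbb U^u)$. This functional is even. Let $\mu=|E\chi'(\int_A|\mathbb U|)|$ and
$$Q_u^\mu(x)=1+\int_{A\cap[u,\tau]}\gamma_s(x)\frac{\mu+w(s)}{v(u,s)^2}\,ds.$$

*Step 1: derivative bounds.* The process $\mathbb U-\mathbb U^u$ is admissible from $u$. Indeed, the noise in $(s,t]$ is independent of the earlier noise and contributes a variance of exact order $F(t)-F(s)$ at time $t$. If $\|x\|\lesssim w(u)$, comparison with $\mathbb U$ gives $\zeta_s\lesssim\mu+w(s)$.

Let $\|h\|,\|h'\|\le1$, where $h$ vanishes before $u$. In $\nabla^m\Psi_u(x)[h,\dots,h,h']$, every cell of size at least two contains an $h$. Such a cell is therefore located at a point $s\ge u$. Lemma A.2 covers all partitions, with (1) used for the type $(2,2)$. It yields
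$$\nabla^m\Psi_u(x)[h,\dots,h,h']\lesssim\begin{cases}Q_u^0(x),&m=2,3,\\ Q_u^\mu(x),&m=4.\end{cases}\tag{8}$$

Changing $x$ by $\tilde O(\eta)$ changes $\gamma_s(x)$ by at most a logarithmic factor. Moreover, $\gamma_s\le1/v(u,s)$, the integral of $\gamma_s$ over $x(s)\in\mathbb R$ is $\pi$, and $\operatorname{Var}\mathbb U^u(s)\ge cF(u)$. Since $w(s)^2=F(u)+v(u,s)^2$, it follows that $E\gamma_s(\mathbb U^u)\lesssim1/w(s)$. By (1),
$$\int_0^\tau EQ_u^\mu(\mathbb U^u)\,dF(u)\lesssim1+\mu\int_A1/w.\tag{9}$$

*Step 2: cancellation of the first-order term.* The process $\Psi_u(V^u)$ starts at $E\phi(\mathbb U)$ and ends at $\phi(V^\tau)$. For each $t$, the path $u\mapsto V^u(t)$ has finite variation. The chain rule and (5) show that $\Psi_u(V^u)-\int_0^u\mathcal D_r\,dr$ is a martingale, where
$$\mathcal D_u=\sum_{j,k=1}^2\alpha_{jk}\Big[Y_j\big\{\Psi_u(x+\eta H_jh)-\Psi_u(x)-\eta H_j\nabla\Psi_u(x)[h]\big\}-\frac{\nabla^2\Psi_u(x)[h,h]}{2y_j}\Big].$$
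Here $x=V^{u-}$ and $h=h_{jk}(u)$.

By Lemma A.1, there are bounded linear operators $\mathcal L_j$ such that
$$\eta^2Y_jH_j^2=y_j^{-1}+\eta\mathcal L_j\mathbb Z+\tilde O(\eta^2),\qquad\eta^2Y_jH_j^3=y_j^{-2}+\tilde O(\eta).$$
Taylor's formula with a third-order remainder gives $\mathcal D_u\lesssim\eta F'(u)Q_u^0(\mathbb U^u)$. By (9),
$$E\big|E\{\phi(V)\mid\mathcal F_t\}-\Psi_t(V^t)\big|\lesssim\eta.\tag{10}$$
This estimate uses only three derivatives of $\chi$.

Now expand one order further, and use (8) again to replace $V^{u-}$ by $\mathbb U^u$. We obtain
$$\mathcal D_u=\eta\sum_{j,k=1}^2\alpha_{jk}\Big[\frac{(\mathcal L_j\mathbb Z)(u)}2\nabla^2\Psi_u(\mathbb U^u)[h,h]+\frac{\nabla^3\Psi_u(\mathbb U^u)[h,h,h]}{6y_j^2}\Big]+\tilde O\big(\eta^2F'(u)Q_u^\mu(\mathbb U^u)\big).$$
The bracket changes sign under $\mathbb Z\mapsto-\mathbb Z$, so it has mean zero. Hence
$$E\phi(V)-E\phi(\mathbb U)\lesssim\eta^2\Big(1+\mu\int_A1/w\Big).\tag{11}$$

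*Step 3: proof of (a).* Let $\bar\Psi_t$ be $\Psi_t$ built from $\chi'$ instead of $\chi$. Since $\xi\lesssim\eta$, the bounds (4), (10) and Lemma A.1 give
$$E\chi'(T_n)\xi=E\bar\Psi_t(\mathbb U^t)\xi+\tilde O(\eta^2).$$
Centring implies $\bar\Psi_t(\mathbb U^t)\lesssim w(t)$. We may therefore replace $\xi$ by $\xi_0$ at a cost of $\tilde O(\eta^2)$. The remaining integrand is odd in $\mathbb Z$.

*Step 4: removing the smoothing.* By (4) and Lemma A.1, both $E\rho_0(V(s))$ and $E\rho_0(\mathbb U(s))$ are $\tilde O(\eta^2/w(s))$. Together with (11) for $\chi(z)=z$, this proves (c).

For (b), write
$$\phi(V)-\chi(T_n)=\chi'(T_n)\int_0^\tau\rho_0(V(s))\,ds+O(\eta^2).$$
The variable $\rho_0(V(s))$ is nearly odd at $s$, with $\xi_0=0$. By (a), the mean of the display is $\tilde O(\eta^2)$. The same holds for $\mathbb U$, because independence of $\mathbb U^s$ and $\mathbb U-\mathbb U^s$ gives $E\{\chi'(U)\mid\mathbb U^s\}\lesssim w(s)$. Now apply (11) with $\mu=0$. ∎

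**Lemma A.4.** *Put $\Delta=\hat\Gamma-\Gamma$. W.o.p., simultaneously for all centred $\chi$,*
$$E^*\chi(\tilde T_n)=E\chi(U)+J_\chi(\Delta)+\tilde O(\eta^2),$$
*where*
$$J_\chi(\Delta)=\iint\Delta(s,t)k_\chi(s,t)\,ds\,dt+\int\Delta(s,s)l_\chi(s)\,ds.$$
*The functions $k_\chi$ and $l_\chi$ are deterministic, linear in $\chi$, and uniformly $\tilde O(1)$.*

*Proof.* Condition on data satisfying (2) and the bound on $\Delta$ from Lemma A.1. With an independent copy of $\mathbb U$, put $\mathbb G_\theta=\sqrt{1-\theta}\,\mathbb U+\sqrt\theta\,\hat V$. By (2), this process is admissible from $0$, uniformly in $\theta\in[0,1]$. In Lemma A.2 we now have $v_s=w(s)$ and $\gamma_s=1/w(s)$.

Let $f(\theta)=E^*\phi(\mathbb G_\theta)$. By (5),
$$f'=\tfrac12E^*\nabla^2\phi(\mathbb G_\theta)[\Delta],\qquad f''=\tfrac14E^*\nabla^4\phi(\mathbb G_\theta)[\Delta\otimes\Delta].$$
Since $\Delta(s,t)\lesssim\eta w(s\wedge t)$, Lemma A.2(a) gives $f'\lesssim\eta$ for any $\chi$. Applying this to $\chi'$ and using centring, we get $\zeta_s\lesssim w(s)$ for every $\theta$.

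We bound $f''$ by partition type. The type $(1,1,1,1)$ is $\tilde O(\eta^2)$. For the others, integrate out the singletons. Up to logarithms, the bounds are as follows.

| Type | Bound for $\eta^{-2}\Delta\otimes\Delta$ | Bound from Lemma A.2 |
|---|---|---|
| $(2,1,1)$ | $w(s)$ | $w(s)^{-1}$ |
| $(2,2)$, with $s\le t$ | $w(s)w(t)$ | $\{w(s)v(s,t)\}^{-1}$ |
| $(3,1)$ and $(4)$ | $w(s)^2$ | $w(s)^{-2}$ |

By (1), $f''\lesssim\eta^2$. Put $J_\chi(\Delta)=f'(0)$. It has the stated form, with $k_\chi\lesssim1$ and $l_\chi\lesssim\gamma_s\zeta_s\lesssim1$.

It remains to remove the smoothing, as in Step 4 above. The multipliers up to time $s$ contribute $\tilde O(w(s))$ to $\|\hat V\|$. Given them, $\chi'(\tilde T_n)$ therefore has mean $E^*\chi'(\tilde T_n)+\tilde O(w(s))=\tilde O(w(s))$. Also $E^*\rho_0(\hat V(s))\lesssim\eta^2/w(s)$. Thus $f(1)-E^*\chi(\tilde T_n)\lesssim\eta^2$. ∎

### A.4 Decay of the characteristic functions

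Call a process $\Xi$ *order-based* if $\Xi(t)$ is a function of $t$ and of the two sequences of types observed up to time $t$, one for each group. The processes $\hat F_{jk}$, $R_{ji}$ and $N_{jk}$ are order-based.

**Lemma A.5.** *Let $\Xi$ be order-based with $\|\Xi\|\lesssim\eta$, and put $\Lambda=\log^{18}n$. Uniformly for $\Lambda\le|\lambda|\le n$, the characteristic functions of $T_n-\int_0^\tau\Xi$ and $U$ are $O(n^{-m})$ for every $m$. W.o.p., the same holds for the conditional characteristic function of $\tilde T_n$.*

*Proof.* Fill $I_0$ with consecutive blocks of length $\ell=(\log n/|\lambda|)^{2/3}$, leaving a remainder shorter than $\ell$. Then $n^{-2/3}\le\ell\le\log^{-11}n$.

Let $X$ denote $V$, $\mathbb U$ or $\hat V$. In the last two cases put $\Xi=0$, and for $\hat V$ condition on data satisfying (2). We will construct a $\sigma$-field $\mathcal G$ with two properties.

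1. The values of $(X,\Xi)$ outside the blocks and at their endpoints are $\mathcal G$-measurable. The paths in different blocks are conditionally independent given $\mathcal G$.
2. W.o.p., $|E\{\exp(i\lambda\int_IX)\mid\mathcal G\}|\le C/\log n$ for every block $I$.

*These properties suffice.* Put $\varepsilon=\log^{-2}n$. We claim that w.o.p.
$$\sup_{I_0}|X|\ge3\varepsilon,\qquad|X(t)-X(s)|\le\varepsilon\quad\text{whenever }|t-s|\le\varepsilon^4.\tag{12}$$
For the Gaussian processes, consider points of $I_0$ spaced $\varepsilon^2$ apart. Each value has conditional variance at least $c\varepsilon^2$ given the earlier ones. Thus they all lie in $[-4\varepsilon,4\varepsilon]$ with probability at most $\exp(-c\varepsilon^{-2})$. The increments in (12) have variance at most $C\varepsilon^4$, so they are w.o.p. at most $\varepsilon/2$. For $\mathbb U$ this follows from the Brownian modulus of continuity, and for the step function $\hat V$ from a union bound. Lemma A.1 transfers both statements to $V$.

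Call a block good if $|X|\ge2\varepsilon$ at its left endpoint. This property is $\mathcal G$-measurable. By (12), w.o.p. there are at least $\log^2n$ good blocks, and $X$ keeps its sign on each of them. Also $\lambda\int_I\Xi\lesssim|\lambda|\ell\eta\lesssim n^{-1/6}$. By Markov's inequality, w.o.p. the last two statements have conditional probability at least $0.9$ given $\mathcal G$.

Property 2 now gives
$$\Big|E\Big\{\exp\Big(i\lambda\int_I(|X|-\Xi)\Big)\,\Big|\,\mathcal G\Big\}\Big|\le\frac12$$
for each good block and all large $n$. By property 1, the full conditional characteristic function is w.o.p. at most $2^{-\log^2n}$ in modulus.

*Construction for $V$.* Let $s_1<\dots<s_k$ be the observation times of group 1 in a block $I=[b,b+\ell]$, with types $\delta_1,\dots,\delta_k$. Put $m=\lfloor k/2\rfloor$ and $s_m=b+\ell\theta$. Define the relative positions $\pi_i$ by
$$s_i=b+\ell\theta\pi_i\quad(i\le m),\qquad s_i=b+\ell-\ell(1-\theta)\pi_i\quad(i>m).$$
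Let $\mathcal G$ be generated by group 2, by the observations outside the blocks, and by $k$, the $\delta_i$ and the $\pi_i$ of every block. If $k<4$, include the times as well. Only one variable $\theta$ per block then remains random.

The joint density of the ordered sample factorizes. Hence these variables are conditionally independent, with densities proportional to
$$\theta^{m-1}(1-\theta)^{k-m}\prod_i(y_1\alpha_{1\delta_i})(s_i(\theta)).$$
Since $V$ and $\Xi$ are order-based, property 1 follows.

By (2), $k$ is of exact order $n\ell$. By (A3), the logarithm of the product has first derivative $O(k\ell)$ and second derivative $O(k\ell^2)$. The density is therefore log-concave, with mode in $[1/3,2/3]$. Its logarithm has second derivative $O(k)$ on $[1/4,3/4]$, so its maximum is $O(\sqrt k)$. Integration by parts bounds its Fourier transform at frequency $z$ by $C\sqrt k/|z|$.

The integral $\int_IV$ is affine in $\theta$. Its slope is $-\sqrt n\,\ell\sum_i\pi_id_i$, where $d_i\ge0$ is the $\mathcal G$-measurable jump of $\hat F_{11}$ at $s_i$. By (2), the middle third of $I$ contains at least $cn\ell$ events of cause 1. Each has $\pi_i\ge1/3$ and $d_i\ge c/n$. The slope is thus at least $c\sqrt n\,\ell^2$ in modulus. This gives the bound $C/(|\lambda|\ell^{3/2})=C/\log n$ required in property 2.

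*Construction for $\hat V$ and $\mathbb U$.* At an event time $u$ of group 1, put $z(u)=\hat S_1(u)$ for cause 1 and $z(u)=\hat F_{11}(u)$ for cause 2. Let $\mathcal G$ be generated by the multipliers of group 2, by those outside the blocks, and by the two sums $\sum G_u/Y_1(u)$ and $\sum z(u)G_u/Y_1(u)$ over the events of group 1 in each block. Property 1 holds.

Put $B(u)=\int_u^{b+\ell}\{z(u)-\hat F_{11}(t)\}dt$. The conditional variance of $\int_I\hat V$ is
$$\min_{\mu_0,\mu_1}\sum_{u\in I}\frac n{Y_1(u)^2}\{B(u)-\mu_0-\mu_1z(u)\}^2.$$
Suppose that it is at most $\delta^2\ell^3$. By (2), there are cause 1 events $u_1$ in the first third of $I$ and $u_2$ in the last third whose residuals are at most $C\delta\ell$ in modulus.

If $\alpha_{12}=0$ on $I_0$, then $z(u_1)=z(u_2)$. Otherwise there is also a cause 2 event $u_3\in I$ with such a residual. Since $z(u_1)-z(u_3)\ge\hat K_1(\tau)\ge c$ and $|B|\le\ell$, this forces $\mu_1=O(\ell)$. In both cases $\mu_1\{z(u_1)-z(u_2)\}=O(\ell^2)$.

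But $B(u_1)-B(u_2)\ge\hat K_1(\tau)\ell/3$, which is a contradiction for small $\delta$ and large $n$. The conditional variance is therefore at least $c\ell^3$, and property 2 follows from normality. For $\mathbb U$, replace the sums by integrals and the estimators by their targets. ∎

For $\mathbb U$, the number $n$ is only a parameter in this proof, and the constants are uniform in the allocation. Taking it equal to $\lceil|\lambda|\rceil$ shows that $Ee^{i\lambda U}=O(|\lambda|^{-m})$ for every $m$. Hence $p$ is smooth, with bounded derivatives. The distribution function of $U$ is log-concave (Borell, 1974), and it exceeds $1-\alpha/2$ at $q+C$ for a large constant $C$. Therefore $p(q)\ge c$.

Choose an even real Schwartz function $\omega$ whose Fourier transform equals one on $[-1,1]$, and put
$$\chi_x(z)=\int_{\Lambda(z-x)}^\infty\omega.$$
Each derivative of $\chi_x$ is $\tilde O(1)$.

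We use Esseen's inequality (Petrov, 1975, Ch. V). It compares a distribution function with a function of bounded variation that has the same limits and a derivative bounded by $M$. Their uniform distance is at most $C\int_{-n}^n|D(\lambda)/\lambda|\,d\lambda+CM/n$, where $D$ is the difference of the Fourier–Stieltjes transforms. For each of the three variables $R$ in Lemma A.5, it gives
$$\sup_x|P(R\le x)-E\chi_x(R)|\lesssim\eta^2,\tag{13}$$
conditionally on the data in the bootstrap case. Fourier inversion also gives $E\chi_x'(U)=-p(x)+O(\eta^2)$.

### A.5 Proofs of the theorems

**Proof of Theorem 1.** The claims on $p$ were just shown. The bounds on $m_n$ follow from Lemma A.3(c), since $\int_0^\tau1/w\lesssim1+n^{1/2-1/a}$. In particular, $m_n\lesssim\eta$.

We prove a more general expansion. Let $\Xi$ be order-based with $\|\Xi\|\lesssim\eta$, and let $\Xi(t)$ be nearly odd at $t$, uniformly in $t$. Apply Lemma A.3(a) and (b) to the centred function $\chi_x^\circ(z)=\chi_x(z)-zE\chi_x'(U)$. This gives
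$$\begin{aligned}E\chi_x\Big(T_n-\int\Xi\Big)&=E\chi_x(T_n)-\int E\chi_x'(T_n)\Xi(t)\,dt+\tilde O(\eta^2)\\&=E\chi_x(U)+\Big(m_n-E\int\Xi\Big)E\chi_x'(U)+\tilde O(\eta^2).\end{aligned}$$
By (13) and the boundedness of $p'$, uniformly in $x$,
$$P\Big(T_n-\int\Xi\le x\Big)=P\Big(U+m_n-E\int\Xi\le x\Big)+\tilde O(\eta^2).\tag{14}$$
The theorem is the case $\Xi=0$. ∎

**Proof of Theorem 2.** We first show that $\hat\sigma(t)-\sigma(t)$ is nearly odd at $t$. By Lemma A.1, $\hat\sigma^2-\sigma^2\lesssim\eta w$. If $F(t)\le\eta^2$, then $\hat\sigma-\sigma\lesssim\eta\lesssim\eta^2/w$, and we take $\xi_0=0$. Otherwise $\sigma\ge cw$, so again $\hat\sigma-\sigma\lesssim\eta$. The claim then follows from the regularity of $\hat\sigma^2$ and the identity
$$\hat\sigma-\sigma=\frac{\hat\sigma^2-\sigma^2}{2\sigma}-\frac{(\hat\sigma-\sigma)^2}{2\sigma}.$$
In particular,
$$E\hat\sigma(t)-\sigma(t)\lesssim\eta^2/w(t),\qquad\hat m:=E^*\tilde T_n-EU=\sqrt{2/\pi}\int_0^\tau(\hat\sigma-\sigma)\lesssim\eta.\tag{15}$$

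Put $J=J_{\chi_q^\circ}(\Delta)$, so that $J\lesssim\eta$. For $x-q\lesssim\eta$, linearity in $\chi$ gives $J_{\chi_x^\circ}(\Delta)=J+\tilde O(\eta^2)$. Lemma A.4 and (13) then yield
$$P^*(\tilde T_n\le x)=1-\alpha+p(q)(x-q-\hat m)+J+\tilde O(\eta^2).$$
Evaluate this at $x=q+\hat m-J/p(q)\pm\eta^2\log^Cn$ with $C$ large. We obtain
$$q_n^*=q+\hat m-J/p(q)+\tilde O(\eta^2).$$

Let $\mathbf R_n$ be the vector of the processes $\hat F_{j1}$ and $R_{ji}$, and let $\mathbf R$ be its deterministic part. Linearizing (3) gives
$$J=\int_0^\tau\nu(t)^\top\{\mathbf R_n(t)-\mathbf R(t)\}\,dt+\tilde O(\eta^2),$$
with a deterministic $\nu\lesssim1$. Hence $q_n^*=q+\int\Xi+\tilde O(\eta^2)$, where
$$\Xi=\sqrt{2/\pi}\,(\hat\sigma-\sigma)-\nu^\top(\mathbf R_n-\mathbf R)/p(q).$$

This process satisfies the conditions of (14). Regularity of $\mathbf R_n$ gives $E\int\Xi=E\hat m+\tilde O(\eta^2)$. Since $m_n-E\hat m=b_n\lesssim\eta$,
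$$P(T_n>q_n^*)=P(U+b_n>q)+\tilde O(\eta^2)=\alpha+p(q)b_n+\tilde O(\eta^2).$$
The factor $1+r_n$ changes $q_n^*$ by $O(\eta^2)$ w.o.p., which the remainder absorbs. ∎

**Proof of Theorem 3.** By Lemma A.3(c) and (15), the contribution of an interval $A$ to $b_n$ is
$$\tilde O\Big(\eta^2+\eta^2\int_A1/w\Big).\tag{16}$$
With $A=[0,\tau]$, this proves (a).

For (b), we first bound $\epsilon_\kappa$. De Moivre's formula (Diaconis and Zabell, 1991) states that
$$E|B-k\kappa|=2k\kappa(1-\kappa)\,P\{\mathrm{Bin}(k-1,\kappa)=\lfloor k\kappa\rfloor\}.$$
By Stirling's formula, the first term in $\epsilon_\kappa(k)$ equals $\{2k/(\pi\kappa(1-\kappa))\}^{1/2}+O(k^{-1/2})$. The second term has the same expansion, because the variable under its square root has mean $k/\{\kappa(1-\kappa)\}$ and variance $O(k)$. Thus
$$|\epsilon_\kappa(k)|\le C(1+k)^{-1/2},\qquad|\bar\epsilon_\kappa(z)|\le C(1+z)^{-1/2},\tag{17}$$
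where $\bar\epsilon_\kappa(z)$ is the mean of $\epsilon_\kappa$ under the Poisson law with parameter $z$. These bounds are uniform for $\kappa$ in compact subsets of $(0,1)$.

Put $t_n=n^{-1/a+\delta_0}$ with $0<\delta_0<1/\{a(a+2)\}$. By (16), the interval $[t_n,\tau]$ contributes $\tilde O(n^{-1/2-1/a-\delta_0(a/2-1)})$ to $b_n$.

On $[0,t_n]$, w.o.p., the quantities $Y_j/n_j$, $\hat K_j$ and $\hat g_{j1}(u,t)$, for $u\le t$, are all $1+O(t_n)$. Writing $N_j=N_{j1}(t)$, we get
$$V(t)=\eta\Big(\frac{N_1}{\kappa_1}-\frac{N_2}{\kappa_2}\Big)+O\big(\eta t_n(N_1+N_2)\big),$$
$$\hat\sigma(t)=\eta\Big(\frac{N_1}{\kappa_1^2}+\frac{N_2}{\kappa_2^2}\Big)^{1/2}\{1+O(t_n)\}.$$
For the second formula, note that cause 2 contributes at most $C\sum_j\hat F_{j1}(t)^2$ to $\hat\sigma^2(t)$.

The $N_j$ are independent binomial variables with means $n_jF(t)\{1+O(t_n)\}$. They can be coupled with independent Poisson variables of means $\kappa_jnF(t)$, with mean absolute error $O(t_nnF(t))$. Both leading expressions above are Lipschitz in the integer pair $(N_1,N_2)$, with constant $C\eta$. Given their sum, the Poisson variables split binomially. Therefore
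$$E|V(t)|-\sqrt{2/\pi}\,E\hat\sigma(t)=\eta\,\bar\epsilon_{\kappa_1}(nF(t))+O(\eta t_nn^{a\delta_0}).$$
Integrating, and using the choice of $\delta_0$, we obtain for some $\delta>0$
$$b_n=\eta\int_0^{t_n}\bar\epsilon_{\kappa_1}(nF(t))\,dt+O(n^{-1/2-1/a-\delta}).\tag{18}$$

Substitute $t=(n\beta)^{-1/a}z$. By (17), the integrand is bounded by $C(1+z^a)^{-1/2}$, which is integrable because $a>2$. Dominated convergence and Theorem 2 give the expansion. The same bound, applied to $|\epsilon_\kappa|$, shows that the series for $c(a,\kappa)$ converges absolutely and is continuous in $\kappa$.

It remains to show that $c(a,1/2)>0$. Put $e_k=2k\binom{2k}k4^{-k}$. This is the mean absolute position of a simple random walk after either $2k-1$ or $2k$ steps. Hence
$$\tfrac12\epsilon_{1/2}(2k-1)=e_k-\sqrt{(4k-2)/\pi},\qquad\tfrac12\epsilon_{1/2}(2k)=e_k-\sqrt{4k/\pi}.$$
Robbins (1955) showed that the logarithmic remainder in Stirling's formula for $k!$ lies between $1/(12k+1)$ and $1/(12k)$. This gives $e_k>2\sqrt{k/\pi}\,\{1-1/(8k)\}$. Since $\sqrt{1-1/(2k)}<1-1/(4k)$, the two displayed terms have a positive sum. The first is the larger, so
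$$\epsilon_{1/2}(2k-1)>|\epsilon_{1/2}(2k)|.$$
The weights $\int_0^\infty e^{-z^a}z^{ak}/k!\,dz$ decrease in $k$, because successive ratios equal $(k+1/a)/(k+1)$. Summing the series in pairs proves positivity. ∎

**Proof of Theorem 4.** The process $\Xi_1(t)=\eta\,\epsilon_{\kappa_1}(N_{11}(t)+N_{21}(t))$ is order-based. By (2) and (17), $\Xi_1(t)\lesssim\eta^2/w(t)$, so it is nearly odd with $\xi_0=0$. Adding it to $\Xi$ in the proof of Theorem 2 gives
$$P(T_n>q_n^*+\hat b_n)=\alpha+p(q)(b_n-E\hat b_n)+\tilde O(\eta^2).$$
For $a\le2$, both $b_n$ and $E\hat b_n$ are $\tilde O(\eta^2)$. For $a>2$, use the bound $\Xi_1\lesssim\eta^2/w$ on $[t_n,\tau]$ and the Poisson coupling on $[0,t_n]$. They show that $E\hat b_n$ also has the expansion (18), so the leading terms cancel. ∎
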